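# Global stochastic phase-cohesiveness of strongly coupled discrete-time Kuramoto oscillators on infinite regular trees of degree at least four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Kuramoto oscillators whose coupling weights are proportional to their own noisy frequencies and may therefore change sign. The network is the infinite $d$-regular tree with $d\ge4$. Mean frequencies and noise amplitudes are i.i.d. across nodes, in an arbitrary compact subset of $(0,\infty)$. The product of the coupling strength $\kappa$ and the sampling period is fixed below an explicit bound. For large $\kappa$ and sufficiently concentrated i.i.d. initial phases, we prove that at every time after a transient, each oscillator is close to one common deterministic phase with probability close to one. This phase rotates forever, at approximately the harmonic mean of the frequencies. Uniform initial phases never reach this regime. On random $d$-regular graphs, cohesiveness lasts for a time exponential in the number of nodes. A key step shows that for $d\ge4$ these graphs have no unsynchronized stable state of small energy per node, which is false for $d=3$. Undirected couplings are treated as well.

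## I. Introduction

A basic question about coupled oscillators is whether a large population can keep a common rhythm when its members are different, noisy, and connected to only a few others. Two neighbors may be close most of the time while distant parts of the network drift apart.

Jafarian, Mamduhi and Johansson [1] introduced a discrete-time model on trees in which the coupling of each oscillator is weighted by its own noisy frequency. It extends the deterministic model of [2] and is motivated by neural networks and explosive synchronization [3]. In [1] and its sequel [4], stochastic phase-cohesiveness means that the relative phases of a finite network return to a prescribed set. The analysis of the frequency-dependent network in [1] assumes that the least eigenvalue of the weighted edge Laplacian has positive expectation. This eigenvalue is at most the sum of the noisy frequencies of any two neighbors. With Gaussian noise, the assumption therefore fails on large trees.

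Collective rotation has been proved in other settings. For weakly disordered noisy oscillators, all-to-all coupling is treated in [5], [6]. The long-time analysis of [7] concerns identical oscillators on graphs of diverging degree. At bounded degree, the rotating states of [8], [9] are built from Gibbs measures of identical rotators. For non-identical oscillators on sparse graphs, [10] proves convergence to a process on a tree over bounded time intervals and explores synchronization numerically.

For identical noise-free oscillators, the question is whether the Kuramoto energy has unsynchronized local minima [11], [12]. Random $d$-regular graphs have none for $d\ge35$ [13]. For $d=3$ they do [14], [15], and the minima constructed in [14] are localized. The authors of [14] suggest that the critical degree is four.

This paper proves three results.

1. On the infinite $d$-regular tree with $d\ge4$, the model of [1] has a collective rhythm that lasts forever (Theorem 2). We assume i.i.d. node parameters in a compact positive range, concentrated i.i.d. initial phases, a fixed product $\kappa\tau$ of coupling and sampling period below an explicit bound, and large $\kappa$. Neither the frequency spread nor the noise amplitude has to be small relative to the mean frequency.
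2. On a class of sparse expanders that includes random $d$-regular graphs with $d\ge4$, cohesiveness lasts for an exponentially long time (Theorem 1). The coupling regime is the same and the initial energy must be low, but the parameters may be assigned to the nodes arbitrarily.
3. These graphs have no unsynchronized local minimum of small energy per node (Corollary 1). Thus four is the critical degree for the low-energy part of the question in [14].

We know of no published proof of the first result for non-identical noisy Kuramoto oscillators at any bounded degree. No Gibbs description of the stationary laws is available. With Gaussian noise, large phase differences also occur somewhere in the network at every step, so there is no invariant cohesive region in which to linearize.

Our proof is a drift argument. If the energy fails to decrease, the forces on the oscillators must stay of order $1/\kappa$. In a local limit, the noise then forces the Hessian to be nonnegative, apart from an exceptional set that receives no noise. An exact trigonometric identity shows that such a state has zero energy if its energy is small.

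Section II fixes the setting. Section III treats the frequency-dependent network and Section IV the undirected one. Section V gives an example, and Section VI states what remains open.

**Notation:** We write $\theta_{ij}=\theta_i-\theta_j$, and $i\sim j$ for neighbors. For angles, $|\cdot|$ is geodesic distance to $0$ on the circle $\mathbb S^1$. The imaginary unit is $\mathrm i$, the coordinate vectors are $\mathbf e_i$, and $x_+=\max(x,0)$.

## II. Preliminaries and Problem Statement

**Graph theory preliminaries:** For a simple graph $(\mathcal V,\mathcal E)$ with Laplacian $L$, put

$$c_{ij}=\cos\theta_{ij},\qquad U(\theta)=\sum_{ij\in\mathcal E}(1-c_{ij}),\qquad g_i(\theta)=\sum_{j\sim i}\sin\theta_{ij}.$$

The gradient of the energy $U$ is $g$. Its Hessian $H$ satisfies $v^THv=\sum_{ij\in\mathcal E}c_{ij}(v_i-v_j)^2$, so $H\preceq L$. On infinite graphs of bounded degree, $g$ is still defined and $H$ is a bounded operator on $\ell^2$. We write $\mathcal E(S)$ for the edges with both ends in $S$.

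**Definition 1.** Fix $d\ge4$, $\lambda\in(0,1]$, and $\Lambda,\rho>0$. Let $\delta=\delta_0\lambda$, where $\delta_0$ is the absolute constant in (9). A graph with $n$ nodes is *admissible* if

- all degrees lie in $[4,d]$;
- $\lambda\le\lambda_2(L)$ and $\lambda_{\max}(L)\le\Lambda$;
- $|\mathcal E(S)|\le(1+\delta)|S|$ whenever $|S|\le\rho n$.

Put $\lambda_d=d-2\sqrt{d-1}>1/2$ and $\Lambda_d=d+2\sqrt{d-1}$. A uniformly random $d$-regular graph is admissible with probability tending to one, for $\lambda=1/2$, any $\Lambda>\Lambda_d$, and small $\rho$.

Indeed, by Friedman's theorem [16], the eigenvalues $\lambda_2,\dots,\lambda_n$ lie in $[\lambda_d-o(1),\Lambda_d+o(1)]$ with probability tending to one. The last condition is a standard union bound [17, Sec. 4.6]. In the pairing model, a violating set of size $s\le n/4$ exists with probability at most

$$\binom ns2^{ds}(2s/n)^{(1+\delta)s}\le\big(C(s/n)^\delta\big)^s.$$

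For small $\rho$, the sum over $1\le s\le\rho n$ tends to zero. These graphs also have $o(n)$ cycles of each fixed length, so they converge locally to the $d$-regular tree $\mathbb T_d$.

**Local limits:** Attach marks in a Euclidean space to the nodes of admissible graphs and choose a root $o$ uniformly. If the root marks are tight, then along a subsequence the marked ball of each radius around $o$ converges in law. We call the resulting random rooted graph a *limit network*. Constant sequences are allowed.

Limit networks satisfy the *mass transport principle* [18]:

$$\mathbf E\sum_jF(o,j)=\mathbf E\sum_jF(j,o)$$

for every nonnegative measurable function $F$ of the network with two distinguished nodes. In particular, a property that holds almost surely at the root holds almost surely at every node.

Functions and sets on a limit network are always measurable and independent of the choice of root. We write $\langle f\rangle=\mathbf Ef_o$ for a node function and $\langle f\rangle=\frac12\mathbf E\sum_{j\sim o}f_{oj}$ for a symmetric edge function. The density of a node set or edge set $A$ is $[A]=\langle\mathbf 1_A\rangle$. On a finite graph, these are sums divided by $n$. Mass transport justifies the usual double counting.

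**Lemma 1.** *In a limit network, every bounded complex node function $f$ and every node set $S$ with $[S]<\rho$ satisfy*

$$\lambda\big\langle|f-\langle f\rangle|^2\big\rangle\le\big\langle|f_i-f_j|^2\big\rangle,\tag{1}$$

$$[\mathcal E(S)]\le(1+\delta)[S].\tag{2}$$

*Proof:* Both hold on admissible graphs. They pass to the limit when $f$ is a continuous function of the rooted network and $S$ is a continuity set of the limit law. Such functions are dense in $L^2$, and such sets are dense in measure. Bounded degrees and mass transport make both sides continuous under these approximations. ∎

### A. Problem statement

The model of [1] is

$$\theta_i(k+1)=\theta_i(k)+\tau\big(\omega_i+\sigma_i\xi_i(k)\big)\Big(1-\kappa\sum_{j\sim i}\sin\theta_{ij}(k)\Big).\tag{3}$$

Throughout, the pairs $(\omega_i,\sigma_i)$ lie in a fixed compact set $\mathcal P\subset(0,\infty)^2$. The variables $\xi_i(k)$ are i.i.d. with a fixed law of mean zero and variance one, and are independent of the parameters and initial phases. The weights $\omega_i+\sigma_i\xi_i(k)$ may be negative.

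We write $h=\kappa\tau$ and fix $h_1,h_2$ such that

$$0<h_1\le\kappa\tau\le h_2<\min_{(\omega,\sigma)\in\mathcal P}\frac{2\omega}{\Lambda\omega^2+d\sigma^2}.\tag{4}$$

Constants may depend on $d,\lambda,\Lambda,\rho,\mathcal P,h_1,h_2$ and the noise law. They never depend on the number of nodes.

**Definition 2.** The network is *globally phase-cohesive at level $\varepsilon$* if there are deterministic angles $\psi(k)$ and a time $k_0$ such that

$$\mathsf P\big(|\theta_i(k)-\psi(k)|>\varepsilon\big)\le\varepsilon\qquad\text{for all nodes }i\text{ and all }k\ge k_0.$$

The probability includes any randomness of the parameters. At each such time, any two oscillators are within $2\varepsilon$ with probability at least $1-2\varepsilon$, whatever their distance in the graph.

**Problem.** Decide whether (3) can be globally phase-cohesive on an infinite tree at finite coupling, and determine the motion of $\psi$.

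## III. Global Phase-Cohesiveness: Frequency-Dependent Network

### A. The one-step drift

Define the scaled force $y(k)=\kappa g(\theta(k))$.

**Lemma 2.** *Under (4), there are $a_0,a_1>0$, independent of $\kappa$, such that on every admissible graph*

$$\kappa^2\,\mathbf E\big[U(\theta(k+1))-U(\theta(k))\mid\theta(k)\big]\le a_0n-a_1\|y(k)\|^2.\tag{5}$$

*Proof:* The increment is $\tau v$, where $v_i=(\omega_i+\sigma_i\xi_i)(1-y_i)$. Since $H\preceq L$ at every state,

$$U(\theta+\tau v)-U(\theta)\le\tau g^Tv+\tfrac12\tau^2v^TLv.$$

Given $\theta$, the $v_i$ are independent. The left side of (5) is therefore at most

$$\sum_i\Big(h\omega_iy_i(1-y_i)+\tfrac12h^2(\Lambda\omega_i^2+d\sigma_i^2)(1-y_i)^2\Big).$$

Each summand is a quadratic in $y_i$ with bounded coefficients. By (4), its leading coefficient is uniformly negative. ∎

### B. Stable states of low energy

Lemma 2 gives no decrease near critical points of $U$, so we examine them next. For angles $\alpha,\beta$, write $p=\cos\alpha$, $q=\cos\beta$ and $c=\cos(\alpha-\beta)$. Define the symmetric function

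$$\Psi(\alpha,\beta)=2\sin(\alpha-\beta)(\sin\alpha-\sin\beta)-c(1-c)=(1-c)(2p+2q-c).$$

Summed over edges, the sine term vanishes at a critical point. The sum of $2c(1-c)$ is the Hessian form of the vector $(e^{\mathrm i\theta_i})$, a test familiar from [11], [12]. Combining first- and second-order conditions with expansion is also the approach of [12]. The new ingredient is identity (8) below.

**Lemma 3.** *Let $\gamma=1.46$. There are $m\in(0,0.01]$ and a continuous function $w:\mathbb S^1\to[0,2]$, vanishing near $0$, such that for all $\alpha,\beta$*

$$\Psi(\alpha,\beta)\ge w(\alpha)-3w(\beta)+m(1-c).\tag{6}$$

*If $c=0$, then also*

$$\Psi(\alpha,\beta)\ge\gamma-3w(\beta)+m,\qquad\Psi(\alpha,\beta)\ge w(\alpha)-3\gamma+m.\tag{7}$$

*Proof:* Let $w_0(\alpha)=\frac23(1-p)(2+p)\in[0,\frac32]$. Then

$$D:=\Psi(\alpha,\beta)-w_0(\alpha)+3w_0(\beta)=\tfrac12\big(\sin(\alpha-\beta)-2\sin\beta\big)^2+\tfrac16(1+2p-3c)^2.\tag{8}$$

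To check this, use $\sin(\alpha-\beta)\sin\beta=qc-p$. Both sides expand to

$$\tfrac83+\tfrac83p+\tfrac23p^2-2q^2+c^2-c(1+2p+2q).$$

If $D=0$, then $2(qc-p)=1-c^2$ and $2p=3c-1$, so $c(2q+c-3)=0$. Hence either $(\alpha,\beta)=(0,0)$, or $c=0$, $p=-\frac12$ and $q=\pm\frac{\sqrt3}2$.

We perturb $w_0$ to remove the latter zeros. Put

$$\chi(\alpha)=2(-1-2\cos\alpha)_+,\qquad R=\Psi(\alpha,\beta)-\chi(\alpha)+3\chi(\beta).$$

At those zeros, $R$ equals $\sqrt3-1$ or $5\sqrt3-7$, and both are positive. Near the origin, $R=\Psi\ge0$. By compactness, for small $s>0$ the function $w_s=(1-s)w_0+s\chi$ satisfies

$$\Psi(\alpha,\beta)-w_s(\alpha)+3w_s(\beta)=(1-s)D+sR>0\quad\text{off the origin}.$$

Fix such an $s<1/400$ and set $w=(\sqrt{w_s}-s')_+^2$ with $s'>0$. This function vanishes near $0$.

As $(\alpha,\beta)\to(0,0)$, we have

$$\Psi=\big(\tfrac32+o(1)\big)(\alpha-\beta)^2,\qquad\big|\sqrt{w_0(\alpha)}-\sqrt{w_0(\beta)}\big|\le(1+o(1))|\alpha-\beta|.$$

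The inequality $a^2-3b^2\le\frac32(a-b)^2$ gives, uniformly in $s'$,

$$w(\alpha)-3w(\beta)\le\tfrac32(1-s)(1+o(1))(\alpha-\beta)^2.$$

Thus (6) holds with $m=s$ on an open neighborhood of the origin that does not depend on $s'$. On its compact complement, $\Psi-w(\alpha)+3w(\beta)$ has a positive minimum once $s'$ is small. This proves (6).

We may also assume $|w-w_0|\le0.01$. If $c=0$, then $p^2+q^2=1$ and $\Psi=2(p+q)$. Therefore

$$\Psi+3w_0(\beta)=2(1+p+p^2)\ge\tfrac32,\qquad\Psi-w_0(\alpha)\ge-2\sqrt2-\tfrac32>-4.33.$$

These imply (7). ∎

Fix $t\in(0,m/8]$ such that $w(\alpha)=0$ whenever $|e^{\mathrm i\alpha}-1|\le t$. Set

$$\delta_0=mt^2/400,\qquad\eta_1=\rho\lambda t^2/7.\tag{9}$$

The next proposition allows an exceptional set $Z$. This is needed because the noise in (3) vanishes at nodes where $y_i=1$.

**Proposition 1.** *Suppose a limit network has phases $\theta$ and a node set $Z$ such that, almost surely,*

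*(a) $g_i(\theta)=0$ at every node;*

*(b) $[Z]\le\frac12$, and $c_{ij}=0$ on every edge with exactly one end in $Z$;*

*(c) $v^THv\ge0$ for every finitely supported $v$ that vanishes on $Z$.*

*If $u:=\langle1-c_{ij}\rangle\le\eta_1$, then $u=0$.*

*Proof:* Put $z_i=e^{\mathrm i\theta_i}$, and rotate all phases so that $r=\langle z\rangle\ge0$. By (1), $\lambda(1-r^2)\le2u$. Hence $\langle|z-1|^2\rangle=2(1-r)\le4u/\lambda$.

By (b), the edges leaving $Z$ have density at most $u$, so (1) gives $[Z]\le2u/\lambda$. With $S=\{i:|z_i-1|>t\}$, we obtain

$$[S]\le\frac{4u}{\lambda t^2},\qquad[S\cup Z]\le\frac{6u}{\lambda t^2}<\rho.\tag{10}$$

Define the edge function

$$\Phi_{ij}=2\sin\theta_{ij}\,(\sin\theta_i-\sin\theta_j)-c_{ij}(1-c_{ij})\,\mathbf 1_{\{ij\notin\mathcal E(Z)\}}.$$

We bound $\langle\Phi\rangle$ from both sides.

*Step 1: lower bound.* Set $f_i=\gamma$ on $Z$ and $f_i=w(\theta_i)$ elsewhere. Put

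$$X_{ij}=\max(f_i,f_j)-3\min(f_i,f_j)=f_i+f_j-4\min(f_i,f_j).$$

The function $f$ vanishes outside $S\cup Z$. Integrating (2) over its level sets gives $\langle\min(f_i,f_j)\rangle\le(1+\delta)\langle f\rangle$. All degrees are at least four, so $\langle f_i+f_j\rangle\ge4\langle f\rangle$. Consequently

$$\langle X\rangle\ge-4\delta\langle f\rangle\ge-48\delta_0u/t^2.$$

Outside $\mathcal E(Z)$ we have $\Phi_{ij}=\Psi(\theta_i,\theta_j)$. Lemma 3 and (b) then give

$$\Phi_{ij}\ge X_{ij}+m(1-c_{ij}).\tag{11}$$

We claim that (11) also holds on average over $\mathcal E(Z)$. There its right side is at most $-2\gamma+2m<-2\sqrt2$. Edges with $c_{ij}=0$ satisfy $\Phi_{ij}=2(\cos\theta_i+\cos\theta_j)\ge-2\sqrt2$.

Let $\mathcal E'$ be the remaining edges of $\mathcal E(Z)$, let $\mathcal V'$ be their endpoints, and let $d_i'$ be the degree in $\mathcal E'$. Put $J_i=\sum_{j:\,ij\in\mathcal E'}\sin\theta_{ij}$. At a node of $\mathcal V'$, every edge outside $\mathcal E'$ has sine $\pm1$. By (a), $J_i$ is therefore an integer. Also $|J_i|<d_i'$, so $|J_i|\le d_i'-1$. Applying (2) to $\mathcal V'$, we find

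$$\langle\Phi\mathbf 1_{\mathcal E'}\rangle=2\langle J_i\sin\theta_i\rangle\ge-2\big(2[\mathcal E']-[\mathcal V']\big)\ge-2(1+\delta)[\mathcal E']\ge-2\sqrt2\,[\mathcal E'].$$

This proves the claim. Hence

$$\langle\Phi\rangle\ge(m-48\delta_0/t^2)\,u.\tag{12}$$

*Step 2: cutting $S$ into finite pieces.* Assumption (c) concerns only finitely supported vectors. To use it, we delete edges of density at most $8\delta[S]$ from $\mathcal E(S)$ so that all remaining components are finite.

In successive rounds, discard the nodes of $S$ that have at most one remaining neighbor in $S$. The *rank* of a node is the round in which it is discarded. Let $S_\infty$ be the set of nodes never discarded. All degrees within $S_\infty$ are at least two. By (2), their total excess over two has density at most $2\delta[S]$.

Return to the graph induced on $S$. Delete the edges of $\mathcal E(S_\infty)$ that meet a node of degree at least three within $S_\infty$. They have density at most $6\delta[S]$. Then delete each remaining edge independently with probability $\delta$, which removes density at most $2\delta[S]$.

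A node of finite rank has at most one neighbor of equal or higher rank. Thus, if a self-avoiding path steps to a node of finite rank no higher than its current rank, its ranks decrease strictly from then on and it must end. An infinite self-avoiding path must therefore follow the unique neighbor of higher rank, and must stay in $S_\infty$ if it arrives there.

After the first deletion, at most two such paths start at any node. The random deletion breaks all of them almost surely. By König's lemma, all components are then finite. We call them *pieces*.

*Step 3: upper bound.* Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $t$ about $0$, and put $F_i=(z_i-1)-\Pi(z_i-1)$. Then $F$ vanishes outside $S$ and $|F_i|\le2$. The map $I-\Pi$ is 1-Lipschitz and moves points by at most $t$. Therefore

$$0\le2(1-c_{ij})-|F_i-F_j|^2\le8t.$$

Let $F'=F\mathbf 1_{Z^c}$. Edges with $c_{ij}<0$ have density at most $u$, and edges leaving $Z$ have $c_{ij}=0$. By (a), the sine term of $\Phi$ has mean zero. It follows that

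$$-2\langle\Phi\rangle\ge\big\langle c_{ij}|F'_i-F'_j|^2\big\rangle-8tu=\big\langle\operatorname{Re}\overline{F'_i}(HF')_i\big\rangle-8tu.$$

For $i$ in a piece $P$, replace $(HF')_i$ by $(H(F'\mathbf 1_P))_i$. Only deleted edges contribute to the error, and each contributes at most $8$. The mean thus changes by at most $64\delta[S]$.

After the replacement, the sum over each piece is nonnegative, by (c) applied to real and imaginary parts. The mean is then nonnegative as well, by the mass transport that spreads each term equally over its piece. Using (10), we conclude that

$$\langle\Phi\rangle\le(4t+128\delta_0/t^2)\,u.\tag{13}$$

Together, (9), (12) and (13) give $mu\le(4t+176\delta_0/t^2)u\le0.94\,mu$. Hence $u=0$. ∎

**Corollary 1.** *On an admissible graph, every state with $g=0$, $H\succeq0$ and $U\le\eta_1n$ has all phases equal. For each $d\ge4$, this applies to the random $d$-regular graph with probability tending to one.*

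*Proof:* Apply Proposition 1 to a constant sequence, with $Z=\emptyset$. ∎

**Remark 1.** The degree bound in Corollary 1 is sharp. The unsynchronized stable states of random cubic graphs constructed in [14] have energy $o(n)$.

### C. The drift over several steps

It is classical that noise drives a finite-dimensional system away from unstable equilibria [19]. We need a version that is uniform in $n$ and allows degenerate noise. It takes the form of a drift condition with a state-dependent number of steps, as in [20].

**Proposition 2.** *Under (4), there is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$ there are $\kappa_0$ and $T_0$ such that, if $\kappa\ge\kappa_0$, the graph is admissible, and $\eta n\le U(\theta(0))\le\eta_0n$, then*

$$\mathbf E\big[U(\theta(T))\mid\theta(0)\big]\le U(\theta(0))-n/\kappa^2\quad\text{for some }1\le T\le T_0.\tag{14}$$

*Proof:* Put $K=(a_0+1)/a_1$ and $\eta_0=\min\{\eta_1,\lambda/(2+2K)\}$. Suppose the claim fails for some $\eta$. For each integer $\ell$ there is then an instance with $\kappa\ge\ell$ and a deterministic initial state for which the inequality in (14) fails for all $T\le\ell$. Summing (5) up to $T=k+1$ gives

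$$n^{-1}\mathbf E\|y(k)\|^2\le K(k+1),\qquad0\le k<\ell.\tag{15}$$

*Step 1: the limit is a linear system.* Mark node $i$ with $(\theta_i(0),y_i(0),\omega_i,\sigma_i)$. The marks are tight by (15). Pass to a subsequence along which $h$ converges in $[h_1,h_2]$ and the graphs converge to a limit network with marks $(\theta_i,y_i,\omega_i,\sigma_i)$.

Before the limit, $g=y/\kappa$ and $\sum_iy_i=0$. The bound (15) gives uniform integrability of $y_o(0)$. Hence

$$g(\theta)=0,\qquad\langle y\rangle=0,\qquad\langle y^2\rangle\le K,\qquad\eta\le u\le\eta_0.\tag{16}$$

Let $H=H(\theta)$. By Skorokhod's representation, we may assume that the marked balls converge almost surely and use the same noise variables. For a phase increment $\tau v$, Taylor's formula shows that $y_i$ changes by

$$h\big(H(\theta(k))v\big)_i+O\big(\kappa\tau^2\max\nolimits_{j=i\text{ or }j\sim i}v_j^2\big).$$

Both $\tau$ and $\kappa\tau^2$ tend to zero. By induction on $k$, we get $\theta_i(k)\to\theta_i$ and $y_i(k)\to Y_i(k)$, where $Y(0)=y$ and

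$$Y(k+1)=MY(k)+hH\omega+hH\zeta(k).\tag{17}$$

Here $M=I-hHW$, $W=\operatorname{diag}(\omega_i)$, and $\zeta_j(k)=\sigma_j\xi_j(k)(1-Y_j(k))$. Each coordinate involves only finitely many variables. Fatou's lemma and (15) give $\mathbf EY_o(k)^2\le K(k+1)$ for every $k$.

*Step 2: nodes that receive noise are stable.* Let $\mathbf E'$ denote expectation over the noise, given the marked network. Define

$$\nu_j(s)=\sigma_j^2\,\mathbf E'(1-Y_j(s))^2,\qquad Z=\{j:\nu_j(s)=0\text{ for all }s\ge0\}.$$

Under $\mathbf E'$, the variables $\zeta_j(s)$ are centered and pairwise orthogonal, with finite variances $\nu_j(s)$. Iterating (17) gives

$$\operatorname{Var}'Y_i(s+k+1)\ge h^2\sum_j(M^kH)_{ij}^2\,\nu_j(s).\tag{18}$$

By mass transport,

$$h^2\,\mathbf E\big[\nu_o(s)\,\|M^kH\mathbf e_o\|^2\big]\le K(s+k+2).\tag{19}$$

Let $\hat H=W^{1/2}HW^{1/2}$, and let $\mu_o$ be its spectral measure at $\mathbf e_o$. Since $M^kH=W^{-1/2}(I-h\hat H)^k\hat HW^{-1/2}$,

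$$\|M^kH\mathbf e_o\|^2\ge\big(\max\nolimits_{\mathcal P}\omega\big)^{-2}\int x^2(1-hx)^{2k}\,\mu_o(dx).$$

If $\mu_o$ charges $(-\infty,0)$, the right side grows exponentially in $k$. The bound (19) is linear in $k$. Thus $\mu_o((-\infty,0))=0$ almost surely on $\{o\notin Z\}$.

Consequently, every $\mathbf e_i$ with $i\notin Z$ lies in the nonnegative spectral subspace of $\hat H$. The same holds for $W^{-1/2}v$ whenever $v$ is finitely supported outside $Z$. This proves assumption (c) of Proposition 1.

*Step 3: the set $Z$.* Suppose $j\notin Z$, $i\sim j$ and $c_{ij}\ne0$. By (18) with $k=0$, the variable $Y_i(s+1)$ has positive variance for some $s$. Hence $i\notin Z$. Every edge leaving $Z$ therefore has $c_{ij}=0$, and (1) gives $\lambda[Z](1-[Z])\le u$.

On $Z$ we have $y_i=1$. By (16) and the Cauchy–Schwarz inequality,

$$1=\langle1-y\rangle^2\le(1+K)(1-[Z]).$$

Therefore $[Z]\le(1+K)u/\lambda\le\frac12$, which proves assumption (b).

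Proposition 1 now gives $u=0$, contradicting (16). ∎

### D. Main results

**Theorem 1.** *Consider (3) under (4), with $\eta_0$ as in Proposition 2. For every $\eta\in(0,\eta_0)$ there is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, there are $k_0,C,b>0$ with the following property. For every admissible graph, every choice of parameters in $\mathcal P$, every initial state with $U(\theta(0))\le\eta_0n$, and every $N\ge k_0$,*

$$\mathsf P\big(U(\theta(k))\le\eta n\text{ for all }k_0\le k\le N\big)\ge1-CNe^{-bn}.$$

*On this event, $\big|\frac1n\sum_ie^{\mathrm i\theta_i(k)}\big|^2\ge1-2\eta/\lambda$ for $k_0\le k\le N$.*

*Proof:* Apply Proposition 2 with $\eta/2$. Increase $\kappa_0$ so that $(a_0T_0+1)/\kappa_0^2\le\eta/4$.

Divide time into blocks. A block that starts with $U/n\in[\eta/2,\eta_0]$ has the least length $T$ satisfying (14). Any other block has length one. Call a block *good* if, at each of its times, $U$ exceeds its conditional expectation given the start of the block by at most $n/(2\kappa^2)$.

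Given the start of a block, each of these energies is a function of $n$ independent noise vectors, one per node. Changing one vector affects only the phases within distance $T_0$ of that node. It thus changes $U$ by at most a constant depending on $d$ and $T_0$. By McDiarmid's bounded differences inequality [21], a block fails to be good with conditional probability at most $T_0e^{-bn}$.

Suppose the first $N$ blocks are good. By (5), within a block $U/n$ exceeds its starting value by at most $\eta/4$. A block starting in $[\eta/2,\eta_0]$ ends lower by at least $1/(2\kappa^2)$. A block starting below $\eta/2$ ends below $3\eta/4$.

Hence a block endpoint lies below $\eta/2$ by time $k_0=T_0\lceil2\eta_0\kappa^2\rceil$. All later endpoints are at most $3\eta/4$, and all intermediate values are at most $\eta$. The last assertion follows from (1). ∎

We now turn to the infinite tree.

**Theorem 2.** *Let $d\ge4$, and consider (3) on $\mathbb T_d$ under (4) with $\Lambda=d+2\sqrt{d-1}$. Let the pairs $(\omega_i,\sigma_i)$ be i.i.d. in $\mathcal P$. Let the initial phases be i.i.d. and independent of these pairs. Put*

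$$\Omega=\big(\mathbf E[1/\omega_i]\big)^{-1}.$$

*There is $r_0<1$ such that, for every $\varepsilon>0$, the following hold for all sufficiently large $\kappa$.*

*(i) If $|\mathbf Ee^{\mathrm i\theta_i(0)}|\ge r_0$, the network is globally phase-cohesive at level $\varepsilon$.*

*(ii) In that case, the common phase can be chosen so that*

$$\limsup_{N\to\infty}\frac1{N\tau}\sum_{k<N}\big|\psi(k+1)-\psi(k)-\tau\Omega\big|\le\varepsilon.\tag{20}$$

*Moreover, for almost every realization of the parameters, the law of $\theta(k)$ does not converge as $k\to\infty$.*

*(iii) If instead the initial phases are uniform, then $\mathbf E\cos\theta_{ij}(k)\le2\sqrt{d-1}/d$ for all neighbors and all $k$. For almost every realization of the parameters, the relative phase chain $(\theta_{ij})_{i\sim j}$ has at least two stationary laws.*

*Proof:* Condition (4) remains true for a slightly larger $\Lambda$. By Section II, there are admissible $d$-regular graphs $G_n$ that converge locally to $\mathbb T_d$ and satisfy $\liminf\lambda_2\ge\lambda_d$. Run (3) on them with the same laws of parameters and initial phases. On the tree, fix a node $o$ and put

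$$u(k)=\tfrac d2\,\mathbf E\big(1-\cos\theta_{ij}(k)\big)\quad(i\sim j),\qquad z(k)=\mathbf Ee^{\mathrm i\theta_o(k)}.$$

The phase $\theta_i(k)$ depends only on the independent data within distance $k$ of $i$. So, for fixed $k$, the quantities $U(\theta(k))/n$ and $\frac1n\sum_ie^{\mathrm i\theta_i(k)}$ on $G_n$ converge in probability to $u(k)$ and $z(k)$. The spectral gap gives

$$\lambda_d\big(1-|z(k)|^2\big)\le2u(k).\tag{21}$$

For fixed $\kappa$ the forces are bounded, so (5) and $\sum_iy_i=0$ also pass to the limit. Summing (5) over time yields

$$\mathbf Ey_o(k)=0,\qquad\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf Ey_o(k)^2\le a_0/a_1.\tag{22}$$

*(i)* Choose $r_0<1$ with $\frac d2(1-r_0^2)<\eta_0$, so that $u(0)<\eta_0$. Take a small $\eta$ and apply Theorem 1, conditionally on the parameters and initial phases. Letting $n\to\infty$ at each fixed $k\ge k_0$ gives $u(k)\le\eta$. By (21),

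$$\mathbf E|e^{\mathrm i\theta_o(k)}-z(k)|^2=1-|z(k)|^2\le4\eta.$$

Introduce the weighted expectation $\hat{\mathbf E}[X]=\Omega\,\mathbf E[X/\omega_o]$. It is the expectation under a probability measure whose density is bounded above and away from zero. Put

$$\hat z(k)=\hat{\mathbf E}e^{\mathrm i\theta_o(k)},\qquad\psi(k)=\arg\hat z(k).$$

Below, $C$ denotes constants independent of $\eta$ and $\kappa$. For $k\ge k_0$,

$$1-|\hat z(k)|^2=\hat{\mathbf E}|e^{\mathrm i\theta_o(k)}-\hat z(k)|^2\le\hat{\mathbf E}|e^{\mathrm i\theta_o(k)}-z(k)|^2\le C\eta.\tag{23}$$

Hence $\mathbf E|e^{\mathrm i\theta_o(k)}-e^{\mathrm i\psi(k)}|^2\le C\eta$. All nodes have the same law, so Markov's inequality proves (i) for small $\eta$.

*(ii)* Let $v(k)=(\omega_o+\sigma_o\xi_o(k))(1-y_o(k))$ be the velocity of node $o$. By (22),

$$\hat{\mathbf E}v(k)=\Omega\,\mathbf E(1-y_o(k))=\Omega.$$

Also, $b_k=\hat{\mathbf E}(v(k)-\Omega)^2$ satisfies $\limsup\frac1N\sum_{k<N}b_k\le C$. Expanding the exponential gives

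$$e^{-\mathrm i\tau\Omega}\hat z(k+1)-\hat z(k)=\mathrm i\tau\,\hat{\mathbf E}\big[(e^{\mathrm i\theta_o(k)}-\hat z(k))(v(k)-\Omega)\big]+O(\tau^2b_k).$$

For small $\eta$ and $k\ge k_0$, we have $|\hat z(k)|\ge\frac12$. By (23) and the Cauchy–Schwarz inequality,

$$|\psi(k+1)-\psi(k)-\tau\Omega|\le C\big(\tau\sqrt{\eta b_k}+\tau^2b_k\big).$$

The left side of (20) is thus at most $C(\sqrt\eta+\tau)$. Choose $\eta$ small and then $\kappa$ large, so that this is below $\min(\varepsilon,\Omega/2)$ and $\tau\Omega<\pi$. This proves (20). It also shows that $\psi(k)$, and hence $\hat z(k)$, does not converge.

Consider the event that the law of $\theta(k)$, given the parameters, converges. It is invariant under automorphisms of $\mathbb T_d$. The parameters are i.i.d., so its probability is zero or one. If it were one, $\hat z(k)$ would converge by dominated convergence. So it is zero.

*(iii)* For uniform initial phases, rotation invariance gives $z(k)=0$. Then (21) gives the stated bound. It is a case of the known correlation bound for factors of i.i.d. processes on trees [22].

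The parameters and relative phases together form a Feller chain on a compact space. Take subsequential limits of its time-averaged laws, once from equal initial phases and once from uniform ones. Both limits are stationary and invariant under automorphisms. The first has $\mathbf E\cos\theta_{ij}\ge1-2\eta/d$, and the second has $\mathbf E\cos\theta_{ij}\le2\sqrt{d-1}/d$. They differ for small $\eta$.

The parameters do not change in time, so conditioning on them gives two stationary laws of the relative phases. The event that these differ is invariant and has positive probability. It therefore has probability one. ∎

**Remark 2.** Parts (i) and (iii) hold at the same parameter values. The tree sustains a common phase that it is given, but no coupling strength makes neighbors arbitrarily close from a uniform start. This permanent dependence on the initial state cannot occur for a positive Harris recurrent chain, which has a single stationary law.

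## IV. Global Phase-Cohesiveness: Undirected Network

The second model of [1] has a constant weight on every edge:

$$\theta_i(k+1)=\theta_i(k)+\tau\big(\omega_i+\sigma_i\xi_i(k)\big)-\kappa\tau\sum_{j\sim i}\sin\theta_{ij}(k).\tag{24}$$

**Corollary 2.** *Theorems 1 and 2 hold for (24), with $\Omega=\mathbf E\omega_i$ and with (4) replaced by*

$$0<h_1\le\kappa\tau\le h_2<2/\Lambda.$$

*Proof:* The velocity is now $v_i=\omega_i+\sigma_i\xi_i-y_i$. In Lemma 2, the summand becomes

$$hy_i(\omega_i-y_i)+\tfrac12h^2\big(\Lambda(\omega_i-y_i)^2+d\sigma_i^2\big).$$

Its leading coefficient is uniformly negative. In Proposition 2, equation (17) holds with $W=I$ and $\zeta_j=\sigma_j\xi_j$. Thus $\nu_j(s)=\sigma_j^2>0$ and $Z=\emptyset$. In Theorem 2, take $\hat{\mathbf E}=\mathbf E$, so that (22) gives $\mathbf Ev(k)=\mathbf E\omega_o$. The other steps are unchanged. ∎

**Remark 3.** The spectrum of the Laplacian of $\mathbb T_d$ reaches $\Lambda_d$. Hence $2/\Lambda_d$ is exactly the value of $\kappa\tau$ at which the linearization $I-\kappa\tau L$ at equal phases loses stability in $\ell^2$.

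**Remark 4.** Cohesiveness survives non-reciprocal perturbations. Add a term $\tau\sum_{j\sim i}\Gamma(\theta_i,\theta_j)$ to (3) or (24), where $\Gamma$ is any fixed continuous function on the torus. Lemma 2 holds with other constants, and (17) gains a term that is constant given the marked network. So Theorem 1 and Theorem 2(i) remain valid, with constants depending on $\Gamma$.

## V. Example

We evaluate the conditions for the oscillators simulated in [1]. On $\mathbb T_4$, draw each pair $(\omega_i,\sigma_i^2)$ uniformly from

$$(7,3),\quad(10,5),\quad(1,0.5),\quad(6,2),\quad(2,1),$$

and let the noise be Gaussian. At every step, infinitely many weights in (3) are negative.

For the frequency-dependent network, the minimum in (4) is attained at $(10,5)$ and exceeds $0.026$. Fix $\kappa\tau\in(0,0.026]$ and start from equal phases. For large $\kappa$, Theorem 2 gives a permanent collective rhythm with frequency close to the harmonic mean, about $2.62$.

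For the undirected network, any fixed $\kappa\tau\in(0,0.267]$ is allowed. The collective frequency is then close to the arithmetic mean $5.2$.

## VI. Conclusions

On every regular tree of degree at least four, strongly coupled non-identical noisy oscillators keep a common rotating phase forever, provided that they start close together and the sampling condition holds. Random sign changes of the frequency-dependent couplings do not destroy this phase. On random regular graphs of the same degrees, cohesiveness lasts for an exponentially long time.

The coupling threshold comes from a compactness argument and is not explicit. It depends on $h_1$ and on the least noise amplitude, so the theorems cover neither the limit $\tau\to0$ at fixed $\kappa$ nor the noise-free model. Finite trees are not admissible graphs and are not covered. The cubic tree remains open: Corollary 1 is false in degree three, so that case needs a different argument.

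## References

[1] M. Jafarian, M. H. Mamduhi, and K. H. Johansson, "Stochastic phase-cohesiveness of discrete-time Kuramoto oscillators in a frequency-dependent tree network," arXiv:1903.09676, 2019.

[2] M. Jafarian et al., "Synchronization of Kuramoto oscillators in a bidirectional frequency-dependent tree network," arXiv:1809.06331, 2018.

[3] X. Zhang, X. Hu, J. Kurths, and Z. Liu, "Explosive synchronization in a general complex network," *Phys. Rev. E*, vol. 88, 2013.

[4] M. Jafarian, M. H. Mamduhi, and K. H. Johansson, "Stochastic stability of discrete-time phase-coupled oscillators over uncertain and random networks," arXiv:2104.05477, 2021.

[5] G. Giacomin, E. Luçon, and C. Poquet, "Coherence stability and effect of random natural frequencies in populations of coupled oscillators," arXiv:1111.3581, 2011.

[6] E. Luçon and C. Poquet, "Long time dynamics and disorder-induced traveling waves in the stochastic Kuramoto model," arXiv:1505.00497, 2015.

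[7] F. Coppini, "Long time dynamics for interacting oscillators on graphs," *Ann. Appl. Probab.*, vol. 32, 2022.

[8] C. Maes and S. Shlosman, "Rotating states in driven clock- and XY-models," arXiv:1107.0370, 2011.

[9] B. Jahnel and C. Külske, "A class of non-ergodic probabilistic cellular automata with unique invariant measure and quasi-periodic orbit," arXiv:1404.3314, 2014.

[10] R. I. Oliveira, G. H. Reis, and L. M. Stolerman, "Interacting diffusions on sparse graphs: hydrodynamics from local weak limits," arXiv:1812.11924.

[11] S. Ling, R. Xu, and A. S. Bandeira, "On the landscape of synchronization networks: a perspective from nonconvex optimization," *SIAM J. Optim.*, vol. 29, 2019.

[12] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend, "Expander graphs are globally synchronizing," *Adv. Math.*, vol. 488, 2026.

[13] A. D. McRae, "Benign landscapes for synchronization on spheres via normalized Laplacian matrices," arXiv:2503.18801, 2025.

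[14] C. Carvallo, P. Groisman, and D. Mitsche, "Random 3-regular graphs are not globally synchronizing," arXiv:2610.09135, 2026.

[15] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: twenty problem resolutions," arXiv:2611.40370, 2026.

[16] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[18] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, vol. 12, 2007.

[19] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[20] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

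[22] Á. Backhausz, B. Szegedy, and B. Virág, "Ramanujan graphings and correlation decay in local algorithms," *Random Structures Algorithms*, vol. 47, 2015.
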